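\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\hal}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\calq}{\mathcal{Q}}

\title{Limits of Voltage Regulation of an Auxiliary Energy Storage\\ under Reversal of the Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the averaged model of a bidirectional boost--buck converter that connects a storage device of voltage $V$, through an inductor $L_1$, to a regulated port. We ask how small the voltage error of the intermediate capacitor can be made while the power flow reverses, when the port voltage is held exactly and the load is known in advance. The duty ratio limits are assumed to let the switch-node voltage go below $V/2$ and sufficiently far above $V$. For a lossless first stage and a storage of constant voltage, we find in closed form the least energy swing that suffices for all loads with given bounds on amplitude and slew rate. The formula is exact for a given lower limit on the switch-node voltage, and yields two-sided bounds for a lower limit on the duty ratio. The swing vanishes if and only if the upward slew rate $r$ of the power is at most $r_c=V^2/(4L_1)$. For the five-state model, with parasitic losses and a finite supercapacitor, we treat one short, nearly linear reversal from charge to discharge, with prescribed end currents in an explicit range. The threshold is again exactly $r_c$. As $r\downarrow r_c$, the least voltage error is asymptotic to $K\exp(-2\pi/\sqrt{r/r_c-1})$, and we identify the constant $K$.
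\end{abstract}

\section{Introduction}

An auxiliary energy storage is useful because it can pass quickly from absorbing power to supplying it, as it does when a vehicle brakes and then accelerates. Morales, Cisneros, Ortega and Sanchez-Squella \cite{MOR} study such a storage, made of a supercapacitor and a two-stage DC-DC converter. Their objectives are exact regulation of the port voltage and regulation of the intermediate (link) voltage up to an error that can be made arbitrarily small. Their analysis is for a constant load, and one gain of their controller must change sign with the storage current. This suggests a question: is the difficulty at a change of direction a feature of that controller, or of the converter? More precisely, {\em how fast can the power flow be reversed before an arbitrarily small link error becomes impossible, and what is the least error beyond that rate?}

Several lines of work are related to this question. Lower limits on link capacitance have been obtained from energy balances for abrupt load changes \cite{MAL,GUNAM}. The non-minimum phase behaviour of the boost stage at a fixed operating point is analyzed in \cite{FANG}, and preview of the load is the standard remedy for it \cite{DEV}. At a reversal, however, the inductor current crosses zero and the relative degree is lost. Tracking through such points is studied in \cite{TOM,BOR}. The closest result is due to Olm, Ros-Oton and Seara \cite{OLM}, who construct sign-changing periodic solutions of Abel equations of the second kind. For a storage of constant voltage, exact regulation leads to an equation of this type. The critical rate below is then the node--focus discriminant on which their construction rests, and we claim no novelty for it in that scalar setting. To our knowledge, the least error has not been determined when the exact solution ceases to exist.

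From the control viewpoint this is a minimax problem with state and input constraints, and it is not convex. We solve it by comparing an arbitrary trajectory with two kinds of motion: {\em arcs}, on which the link voltage is constant, and {\em bridges}, on which the input is at its lower limit. Under explicit conditions on the duty ratio limits we obtain two results. The first is for a lossless first stage and a storage of constant voltage. It shows that a single ramp is the worst of all slew-limited loads, with any number of reversals, and gives the required link energy in closed form. The second is for the full model of \cite{MOR} and one short, nearly linear reversal. It shows that losses and finite capacitance leave the threshold unchanged, and gives the sharp asymptotics of the least error above it. The form of this law, and the rotation argument behind its exponent, are those found by Brunet and Derrida \cite{BRU} for travelling fronts with a cutoff and proved in \cite{DUM}. Here no cutoff is prescribed, and the estimate must hold for every control signal.

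Section \ref{sec2} contains the model and the two problems. Section \ref{sec3} proves the comparison properties of arcs and bridges, and Section \ref{sec4} constructs the reference trajectories. The main results and a feedback implementation are given in Section \ref{sec5}. Section \ref{sec6} evaluates the formulas, and Section \ref{sec7} lists what remains open.

\medskip
\noindent{\bf Notation.} $\|\cdot\|$ is the supremum norm and $\sat(t):=\max\{-1,\min\{1,t\}\}$. A dot denotes the derivative in physical time, and a prime the derivative in scaled time. Relations between derivatives hold almost everywhere.

\section{System Description, Scaling and Problem Formulation}\label{sec2}

The model of \cite{MOR} is
\begin{equation}\label{sys}
\begin{aligned}
L_1\dot x_1&=-R_1x_1+x_5-x_2u_1, &\qquad C_1\dot x_2&=-Gx_2+x_1u_1-x_3u_2,\\
L_2\dot x_3&=-R_2x_3-x_4+x_2u_2, & C_2\dot x_4&=x_3-I_L,\\
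C_{sc}\dot x_5&=-G_{sc}x_5-x_1 .
\end{aligned}
\end{equation}
Here $x_1,x_3$ are the inductor currents, and $x_2,x_4,x_5>0$ are the link, port and storage voltages. The duty ratios are measurable and take values in $[u_m,u_M]$, where $0<u_m<u_M\le1$. We let the load current $I_L$ vary in time.

Fix references $x_2^\star,x_4^\star>0$. The requirement $x_4\equiv x_4^\star$ forces $x_3=I_L$ and
$$x_2u_2=v_L:=x_4^\star+R_2I_L+L_2\dot I_L .$$
The load then acts on $(x_1,x_2,x_5)$ only through the power
$$P:=I_Lv_L+G(x_2^\star)^2,$$
and we describe loads by $P$. The storage charges when $P<0$ and discharges when $P>0$.

\begin{assumption}\label{ass1}
The second stage holds $x_4\equiv x_4^\star$. The ratio $v_L/x_2$ lies in $[u_m,u_M]$ for all $x_2$ in a fixed neighbourhood of $x_2^\star$, which in {\bf Q1} below contains the tolerance band.
\end{assumption}

Given a voltage $V>0$, a time $T>0$ and a slew rate $r>0$, define
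$$r_c:=\frac{V^2}{4L_1},\qquad \rho:=\frac r{r_c},\qquad \Omega:=\sqrt{\rho-1}\quad(\text{for }\rho>1).$$
We measure time in units of $T$ and set
$$
i:=\frac{2L_1x_1}{VT},\quad v:=\frac{x_5}V,\quad w:=\frac{2x_2u_1}V,\quad
e:=\frac{C_1[x_2^2-(x_2^\star)^2]}{2r_cT^2},\quad p:=\frac P{r_cT}.
$$
Thus $w$ is the scaled switch-node voltage and $e$ is the scaled error in the link energy. They satisfy
\begin{equation}\label{nor}
i'=2v-\eps_1i-w,\qquad v'=-\eps_2i-\eps_3v,\qquad e'=wi-p-\eps_4e,
\end{equation}
where
$$\eps_1:=\frac{R_1T}{L_1},\quad \eps_2:=\frac{T^2}{2L_1C_{sc}},\quad \eps_3:=\frac{G_{sc}T}{C_{sc}},\quad \eps_4:=\frac{2GT}{C_1}.$$
Inputs $w$ are always bounded. We call the storage {\em ideal} if $R_1=G=0$ and $x_5\equiv V$, that is, $C_{sc}=\infty$. In that case
\begin{equation}\label{ide}
i'=2-w,\qquad e'=wi-p .
\end{equation}
The {\em swing} of a solution is $\sup e-\inf e$.

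\medskip
\noindent{\bf Control Problem.} The load is known in advance, and the initial link voltage may be chosen within the tolerance.
\begin{enumerate}[{\bf Q1}]
\item For the ideal storage, let $\mathcal P$ be the class of Lipschitz loads $P:\rea\to[-P_0,P_0]$ with $-r_d\le\dot P\le r$, where $P_0>0$ and $r_d\ge0$. Find the tolerances $m$ such that every $P\in\mathcal P$ admits a trajectory on $\rea$ with $|x_2-x_2^\star|\le m$.
\item For the full system \eqref{sys}, consider the reversal
$$P(t)=rt\,h(t/T),\qquad -T\le t\le T,$$
where $h(0)=1$ and $h$ is Lipschitz with constant $\eps_0$. Call a trajectory {\em admissible} if
$$x_5(0)=V,\qquad x_1(\pm T)=\pm k_\pm\,rT/V ,$$
for given constants $k_\pm$. Find the infimum $m^\star\in[0,\infty]$ of $\|x_2-x_2^\star\|$ over admissible trajectories.
\end{enumerate}

In {\bf Q2}, $V$ is the storage voltage at the instant of the reversal. In scaled variables $p=\rho th(t)$, $v(0)=1$ and $i(\pm1)=\pm k_\pm\rho/2$. A lossless ramp between two steady states has $h\equiv1$ and $k_\pm=1$. For {\bf Q2} we always assume the following.

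\begin{assumption}\label{ass2}
The data satisfy
$$u_mx_2^\star<\tfrac12V,\qquad u_Mx_2^\star\ge\tfrac32V,\qquad k_\pm\in[\tfrac45,\tfrac32],\qquad
c:=\eps_0+\eps_1+4(\eps_2+\eps_3)<\tfrac18 .$$
\end{assumption}

The limit $\rho\downarrow1$ is taken with the circuit, $V$ and the references fixed. The data $T$, $k_\pm$, $\eps_0$ and $h$ may vary with $\rho$, provided that they converge ($h$ uniformly) to data with $T>0$ satisfying Assumption \ref{ass2}. Hence both the amplitude and the duration of the reversal may be varied.

\section{Two Comparison Properties of the System}\label{sec3}

The two lemmas of this section hold for all control signals and give the lower bounds. The first says how much energy the converter must contain near a reversal. The second says how much of it must pass through the link capacitor.

\subsection{Comparison with an arc}

Let $v$ be given, and let $g$ be constant on each of the half-lines $t<0$ and $t>0$. An {\em arc} is a solution of
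\begin{equation}\label{arc}
J'=2v-\eps_1J-\frac{p+g}J,\qquad tJ(t)>0,
\end{equation}
that starts at $t=1$ or $t=-1$ and is continued towards $t=0$. It is the current produced by $w=(p+g)/J$, for which $e'=g-\eps_4e$.

\begin{lemma}\label{lem1}
Let $(i,v,e)$ solve \eqref{nor} with $v\ge0$ and $|e|\le\mu$, and put $z:=e+\mu+\hal i^2$. Let $J$ be an arc for this $v$ and for $g=-(4\eps_1+\eps_4)\mu\sign t$. If $z\ge\hal J^2$ at the starting point of the arc, then $z\ge\hal J^2$ along the arc.
\end{lemma}

\begin{proof}
From \eqref{nor},
$$z'=2vi-2\eps_1z-p+[2\eps_1(e+\mu)-\eps_4e],$$
and the bracket is at most $|g|$ in absolute value. Let $d:=z-\hal J^2$. For $t>0$, the bound $i\le\sqrt{2z}$ gives
$$d'\le2v(\sqrt{2z}-J)-2\eps_1d=\Big(\frac{4v}{\sqrt{2z}+J}-2\eps_1\Big)d .$$
So $d(t)<0$ would imply $d(1)<0$. For $t<0$, the bound $i\ge-\sqrt{2z}$ gives
$$d'\ge-\Big(\frac{4v}{\sqrt{2z}+|J|}+2\eps_1\Big)d,$$
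so the inequality $d(-1)\ge0$ propagates forward.
\end{proof}

When $p=\rho th(t)$, we study arcs in the variables
$$\lambda:=J/t,\qquad y:=\lambda-1,\qquad s:=-\ln|t| .$$
On both sides of the origin $w=(\rho h+g/t)/\lambda$, and
\begin{align}
\lambda\frac{d\lambda}{ds}&=(1+\eps_1t)\lambda^2-2v\lambda+\rho h+\frac gt=y^2+\rho-1+\Delta,\label{lam}\\
\Delta&:=\eps_1t\lambda^2-2(v-1)\lambda+\rho(h-1)+g/t.\nonumber
\end{align}
For $\rho>1$ the function
$$F_\Omega(y):=\hal\ln(y^2+\Omega^2)+\frac1\Omega\arctan\frac y\Omega$$
is increasing on $(-1,\infty)$, and \eqref{lam} becomes
\begin{equation}\label{pha}
\frac d{ds}F_\Omega(y)=1+\frac\Delta{y^2+\Omega^2}.
\end{equation}

\subsection{Comparison with a bridge}

Fix $\nu\in(0,1)$ and a continuous $p$. A {\em bridge} is a solution $(i_b,e_b)$ of \eqref{ide} on an interval $[t_-,t_+]$ such that
$$w\equiv1-\nu,\qquad e_b(t_\pm)=0,\qquad i_b(t_-)\le0\le i_b(t_+).$$

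\begin{lemma}\label{lem2}
Let $(i,e)$ solve \eqref{ide} on $[t_-,t_+]$ with $w\ge1-\nu$ and $e\ge0$. If $e+\hal i^2\ge\hal i_b^2$ at $t_-$ and at $t_+$, then $e\ge e_b$ on $[t_-,t_+]$.
\end{lemma}

\begin{proof}
The function $d:=e+\hal i^2-e_b-\hal i_b^2$ satisfies $d'=2(i-i_b)$. Since $i'\le1+\nu=i_b'$, it is concave. It is also nonnegative at both ends.

Fix $t$, suppose that $i(t)\ge i_b(t)$, and put $\tau:=t-t_-$. Concavity gives $d(t)\ge\tau d'(t)$. Hence, at time $t$,
$$e-e_b\ge(i-i_b)\big[2\tau-\hal(i+i_b)\big].$$
We have $i_b(t)\le2\tau$, so the claim follows if $i(t)\le2\tau$. If $i(t)>2\tau$, then $i>0$ on $[t_-,t]$ because $i'<2$. Concavity also gives $i\ge i_b$ on that interval. There
$$e'=wi-p\ge(1-\nu)i-p\ge(1-\nu)i_b-p=e_b',$$
and the claim follows from $e(t_-)\ge0$.

The case $i(t)<i_b(t)$ reduces to the previous one under the symmetry of \eqref{ide} that reverses time and changes the signs of $i$ and $p$.
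\end{proof}

\section{Reference Trajectory Design}\label{sec4}

We first construct optimal trajectories for the ideal storage. We then turn to the full system, below and slightly above the critical rate.

\subsection{Trajectories for the ideal storage}

In this subsection $T=P_0/r$. For $\nu\in(0,1)$ define
\begin{equation}\label{beta}
\beta(\rho,\nu):=
\begin{cases}
0,&\rho\le1,\\[3pt]
\exp\Big(-\dfrac2\Omega\Big[\arctan\dfrac\nu\Omega+\arctan\dfrac{2-\rho}{2\Omega}\Big]\Big),&1<\rho<2+2\nu,\\[9pt]
\dfrac{3+\nu}{1+\nu}-\dfrac4\rho,&\rho\ge2+2\nu,
\end{cases}
\qquad B:=\frac{\rho^2}8\beta(\rho,\nu).
\end{equation}

\begin{lemma}\label{lem3}
Let $\rho>1$ and $p=\rho\sat(t)$. The least swing of a solution of \eqref{ide} on $\rea$ with $w\ge1-\nu$ is $B$. It is attained by a solution $(i_R,e_R)$ with $e_R\ge0$, whose total energy $z_R:=e_R+\hal i_R^2$ satisfies
\begin{equation}\label{zr}
z_R(\tau)\le B+\frac{\rho^2\tau^2}{2(1-\nu)^2},\qquad|\tau|\le1 .
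\end{equation}
\end{lemma}

\begin{proof}
We take $i_R$ odd and $e_R$ even. On an interval $[-\ell,\ell]$ they form a bridge with $i_R=(1+\nu)t$, and outside it $e_R=0$.

Suppose that $\rho<2+2\nu$. Let $i_R=\rho/2$ for $t\ge1$, and continue backwards along the arc with $g=0$. Here $\Delta=0$, so by \eqref{pha} the variable $y$ increases from $\rho/2-1$ and reaches $\nu$ at the time $\ell<1$ given by
$$-\ln\ell=F_\Omega(\nu)-F_\Omega(\rho/2-1).$$
On this arc $w=\rho/\lambda\ge\rho/(1+\nu)>1-\nu$. On the bridge $e_R=\hal(\nu^2+\Omega^2)(\ell^2-t^2)$. Since $(\rho/2-1)^2+\Omega^2=\rho^2/4$, its maximum is $e_R(0)=B$.

Suppose that $\rho\ge2+2\nu$. Take $\ell=\rho/(2+2\nu)\ge1$ and $i_R=\rho/2$ for $t\ge\ell$. On $[0,\ell]$ we have $e_R'=(1-\nu^2)t-p\le0$, and
$$e_R(0)=\rho(\ell-\hal)-\hal(1-\nu^2)\ell^2=B.$$

In both cases $i_R\le(1+\nu)t$ on $[0,1]$. Using $\rho\ge1-\nu^2$ twice, we get on that interval
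$$z_R'=2i_R-\rho t\le(2+2\nu-\rho)t\le(1+\nu)^2t\le\frac{\rho^2t}{(1-\nu)^2},$$
which proves \eqref{zr}.

Now consider any solution with finite swing $2\mu$, and add a constant to $e$ so that $|e|\le\mu$. The function $z\ge0$ of Lemma \ref{lem1} satisfies $z'\le2\sqrt{2z}-\rho$ for $t\ge1$. If it were below $\rho^2/8$ at such a time, it would later become negative. The same argument applies backwards for $t\le-1$, so $z\ge\rho^2/8$ for $|t|\ge1$. It follows, by Lemma \ref{lem1} when $\ell<1$, that $z\ge\hal i_R^2$ at $\pm\ell$. Lemma \ref{lem2}, applied to $(i,e+\mu)$, gives $2\mu\ge B$.
\end{proof}

The next lemma shows that no load is worse than the ramp. Taking a least supersolution, and proving its regularity by averaging translates, are standard devices for obstacle problems; see \cite{CAF} for background.

\begin{lemma}\label{lem4}
Let $\rho_d:=r_d/r_c$. For every $P\in\mathcal P$, the system \eqref{ide} has a solution on $\rea$ with $i$ bounded and
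$$0\le e\le B,\qquad 1-\nu\le w\le2+\rho_d/2 .$$
\end{lemma}

\begin{proof}
Assume first that $\rho>1$. We have $|p|\le\rho$ and $-\rho_d\le p'\le\rho$. Let $W$ be a primitive of $p$. Let $\calq$ be the set of functions $q:\rea\to\rea$ such that
$$q-(1+\nu)t^2\ \text{is concave},\qquad q-W\ge\tfrac18(q')^2 .$$
If $q\in\calq$ has a Lipschitz derivative, then
\begin{equation}\label{par}
i:=q'/2,\qquad e:=q-W-\hal i^2,\qquad w:=2-i'
\end{equation}
solve \eqref{ide} with $e\ge0$ and $w\ge1-\nu$.

{\em Step 1: elements obtained from the ramp.} Let $W_R$ be a primitive of $\rho\sat(t)$. Fix $t_0$ and put $\tau:=p(t_0)/\rho$. The load $p(t)$ lies below $\rho\sat(\tau+t-t_0)$ for $t\ge t_0$, and above it for $t\le t_0$. Therefore
$$W(t)\le W(t_0)+W_R(\tau+t-t_0)-W_R(\tau)\qquad\text{for all }t.$$
Since $(z_R+W_R)'=2i_R$, it follows that
\begin{equation}\label{tra}
t\mapsto W(t_0)-W_R(\tau)+(z_R+W_R)(\tau+t-t_0)\quad\text{belongs to }\calq .
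\end{equation}

{\em Step 2: the least element.} The set $\calq$ is nonempty, bounded below by $W$, and closed under the minimum of two functions. Let $q$ be its pointwise infimum. Then $q-(1+\nu)t^2$ is concave, and some decreasing sequence in $\calq$ converges to $q$ on the rationals. By concavity the sequence converges everywhere and its derivatives converge almost everywhere. Hence $q\in\calq$.

For $a>0$, convexity of the square and $W''\ge-\rho_d$ show that
$$\hal[q(t+a)+q(t-a)]+\hal\rho_da^2$$
belongs to $\calq$, and so is at least $q(t)$. Thus $q+\hal\rho_dt^2$ is convex. Consequently $q'$ is Lipschitz and $-\rho_d\le q''\le2+2\nu$. The solution \eqref{par} therefore satisfies the stated bounds on $w$. By \eqref{tra} and minimality,
\begin{equation}\label{ene}
e(t)+\hal i^2(t)\le z_R\big(p(t)/\rho\big)\qquad\text{for all }t.
\end{equation}
In particular, $i$ is bounded.

{\em Step 3: the swing.} Near a point where $e>0$, the concave function $q-(1+\nu)t^2$ is affine. Otherwise we could replace it by its chord on a short interval around that point. This lowers it and preserves concavity. It also changes $q$ and $q'$ arbitrarily little, so the result is in $\calq$, contradicting minimality.

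Hence $w=1-\nu$ and $i'=1+\nu$ on each component of $\{e>0\}$. Each component is bounded because $i$ is. The maximum of $e$ on it is attained at an interior point, where $0=e'=(1-\nu)i-p$. At that point, \eqref{ene} and \eqref{zr} give
$$e\le z_R(p/\rho)-\frac{p^2}{2(1-\nu)^2}\le B .$$

Finally, let $r\le r_c$. The load then belongs to the class $\mathcal P$ of every rate $\tilde r>r_c$. The conditions defining $\calq$ are invariant under a change of $T$, so the trajectory just constructed does not depend on $\tilde r$ in physical variables. Its energy swing is at most $\beta(\tilde r/r_c,\nu)L_1P_0^2/(2V^2)$, which tends to zero as $\tilde r\downarrow r_c$.
\end{proof}

\subsection{Exact regulation of the full system}

We now consider {\bf Q2}. From here on all arcs start from $J(\pm1)=\pm k_\pm\rho/2$. Let $\calv$ be the compact set of functions on $[-1,1]$ with $v(0)=1$ and Lipschitz constant at most $2(\eps_2+\eps_3)$. Let $Si$ be the solution of $v'=-\eps_2i-\eps_3v$ with $v(0)=1$. We use two facts.

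\begin{enumerate}[{\bf F1}]
\item We have $\|Si\|\le\exp(\eps_3)(1+\eps_2\|i\|)$ and $\|Si-S\tilde\imath\|\le\eps_2\exp(\eps_3)\|i-\tilde\imath\|$. In particular, $\|i\|\le2$ implies $\|Si\|\le2$, and hence $Si\in\calv$.
\item Let $J,\tilde J$ be arcs for $v,\tilde v$ with the same $g$, on an interval where $p+g$ has the sign of $t$. Then $\|J-\tilde J\|\le2\exp(\eps_1)\|v-\tilde v\|$.
\end{enumerate}
The first follows by variation of constants. For the second, $d:=J-\tilde J$ vanishes at the starting point and satisfies
$$d'=2(v-\tilde v)+\Big(\frac{p+g}{J\tilde J}-\eps_1\Big)d .$$
The first term in the parenthesis is damping when we integrate towards $t=0$ from either side. Note that the product of the two Lipschitz constants is $2\eps_2\exp(\eps_1+\eps_3)<1$.

\begin{lemma}\label{lem5}
Let $\rho\le1$, $g=0$ and $v\in\calv$. The arcs exist for $0<|t|\le1$ and satisfy
\begin{equation}\label{bar}
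\tfrac25\rho\le\lambda\le\rho(1-|t|/4),\qquad1\le w\le\tfrac{45}{16}.
\end{equation}
The upper bound on $\lambda$ is strict for $|t|<1$. Moreover, exactly one admissible trajectory has $e\equiv0$.
\end{lemma}

\begin{proof}
The bounds on $\lambda$ hold at $|t|=1$. At $\lambda=2\rho/5$, for any $\rho$ and $g$, equation \eqref{lam} gives
\begin{equation}\label{low}
\lambda\frac{d\lambda}{ds}\ge\rho\big(h-\tfrac45v\big)+\frac gt\ge\rho\big(\tfrac15-c\big)+\frac gt ,
\end{equation}
which is positive for $g=0$. Put $\theta:=1-|t|/4$. At $\lambda=\rho\theta$ we have $|\Delta|\le\rho c|t|$, so
\begin{align*}
\theta\frac d{ds}(\lambda-\rho\theta)&\le\rho\theta(\theta-|t|/4)-2\theta+1+c|t|\\
&\le(1-\theta)^2-\theta|t|/4+c|t|\le(c-\tfrac18)|t|<0 .
\end{align*}
This proves the bounds on $\lambda$. Those on $w=\rho h/\lambda$ follow from $|h-1|\le|t|/8$.

The two arcs join, with $J(0)=0$, into a Lipschitz function $J[v]$ with $\|J[v]\|\le1$. By {\bf F1} and {\bf F2}, the map $v\mapsto SJ[v]$ is a contraction of $\calv$. Its fixed point gives a solution of \eqref{nor} with $e\equiv0$. This solution is admissible, since Assumption \ref{ass2} allows every $w\in[1,3]$ at $x_2=x_2^\star$.

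Conversely, $e\equiv0$ implies $wi=p$ with $w>0$, so $i$ consists of arcs. The same two Lipschitz estimates then give uniqueness.
\end{proof}

\subsection{Trajectories slightly above the critical rate}\label{sub43}

For $\rho>1$ the arcs cannot be followed up to the origin within the input limits. The next lemma shows that they fail on the time scale
$$\eta:=\exp(-\pi/\Omega).$$

\begin{lemma}\label{lem6}
Let $\rho\downarrow1$ along a sequence, let $v\in\calv$ converge uniformly to $\bar v$, and let $g=O(\eta^2)$. Let $\bar J$ denote the arcs of the limit data, with $\rho=1$, $g=0$ and $v=\bar v$. Then the limits
\begin{equation}\label{apm}
A_\pm:=\lim_{t\to0^\pm}|t-\bar J(t)|\exp\frac t{t-\bar J(t)}
\end{equation}
exist in $(0,\infty)$. Fix $\xi>0$, and define $Y_\pm>0$ by $\xi Y_\pm\exp(-1/Y_\pm)=A_\pm$. For $\rho$ close to $1$ the arcs exist on $\xi\eta\le|t|\le1$, with $\lambda\ge2\rho/5$, and
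$$\lambda(\pm\xi\eta)\to1+Y_\pm,\qquad\limsup\max_{\xi\eta\le\pm t\le1}\lambda(t)\le1+Y_\pm .$$
\end{lemma}

\begin{proof}
We treat one side and omit the subscript. Bars denote quantities of the limit arc. Since $g/t=O(\eta)$ on the stated range, \eqref{low} gives $\lambda\ge2\rho/5$. On compact intervals that exclude $t=0$, we have $y\to\bar y<0$ uniformly, by continuous dependence and Lemma \ref{lem5}.

{\em Step 1: the range $|t|\ge\Omega^3$.} Here $g/t^2\to0$ uniformly. So there is $c_1<1/8$ such that, for $\rho$ close to $1$, we have $|\Delta|\le c_1|t|$ whenever $\lambda\le1$. Choose $t_1\in(0,1)$ and $\gamma$ with
$$\frac{t_1/4+4c_1}{1-t_1/4}<\gamma<\frac12 .$$
For $|t|\le t_1$ put $b:=(t_1/4)(|t|/t_1)^\gamma$, so that $|t|/4\le b\le t_1/4$. At $|t|=t_1$ Lemma \ref{lem5} gives $\bar y<-b$, and hence eventually $y<-b$. At a point where $y=-b$,
$$\frac{dy}{ds}\le b\,\frac{t_1/4+4c_1+\Omega^2/b}{1-t_1/4}<\gamma b=\frac{d(-b)}{ds},$$
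because $\Omega^2/b=O(\Omega^{2-3\gamma})\to0$. Thus $y\le-b$ for $\Omega^3\le|t|\le t_1$, and $\bar y\le-b$ for $0<|t|\le t_1$.

The last term of \eqref{pha} is therefore bounded by a constant times $\exp(-(1-2\gamma)s)$. Dominated convergence gives
$$\int_0^{3\ln(1/\Omega)}\frac{\Delta\,ds}{y^2+\Omega^2}\to D:=\int_0^\infty\frac{\bar\Delta}{\bar y^2}\,ds .$$
Let $F_0(y):=\ln|y|-1/y$. Along the limit arc, $dF_0(\bar y)/ds=1+\bar\Delta/\bar y^2$. Hence $F_0(\bar y)-s$ tends to $F_0(\bar y|_{s=0})+D$. This proves that the limit \eqref{apm} exists, with $\ln A=F_0(\bar y|_{s=0})+D$.

{\em Step 2: the range $\xi\eta\le|t|\le\Omega^3$.} Fix $M>Y$. As long as $y\le M$, we have $\Delta=O(|t|+\eta^2/|t|)$. So this range contributes $O(\Omega+\eta/\Omega^2)=o(1)$ to the integral of the last term of \eqref{pha}. Also,
$$F_\Omega(y)-\frac\pi{2\Omega}\sign y\to F_0(y)$$
locally uniformly in $y\ne0$. Integrating \eqref{pha} from $s=0$, where $y<0$, we obtain
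\begin{equation}\label{mat}
F_\Omega(y)-\frac\pi{2\Omega}=\ln\frac{A\eta}{|t|}+o(1),
\end{equation}
uniformly in this range as long as $y\le M$.

The right side is at most $F_0(Y)+o(1)$, whereas at $y=M$ the left side tends to $F_0(M)>F_0(Y)$. So $y$ does not reach $M$, and the arc extends to $|t|=\xi\eta$. At that point \eqref{mat} and the monotonicity of $F_\Omega$ give $y\to Y$. Since $M>Y$ was arbitrary, the last claim also follows.
\end{proof}

We now find the bridge that joins the two arcs on the scale $\eta$, where the load is $p=t$. For $\sigma\in(-1,1)$ and $\ell>0$, put
\begin{equation}\label{bri}
\begin{aligned}
t_c&:=(1-\nu)\sigma\ell,&\qquad i_b(t)&:=\sigma\ell+(1+\nu)(t-t_c),\\
t_\pm&:=t_c\pm\ell,& e_b(t)&:=\hal\nu^2[\ell^2-(t-t_c)^2].
\end{aligned}
\end{equation}
This is a bridge, and $t_-<0<t_+$. Its end values $y_\pm:=i_b(t_\pm)/t_\pm-1$ satisfy
$$y_\pm=\frac{\nu(1\pm\sigma)}{1\pm(1-\nu)\sigma}>0,\qquad
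|t_\pm|\,y_\pm\exp(-1/y_\pm)=\nu\ell\exp(-1/\nu)\,\varphi(\pm\sigma),$$
where $\varphi(\sigma):=(1+\sigma)\exp(\sigma/(1+\sigma))$. The ratio $\varphi(\sigma)/\varphi(-\sigma)$ increases from $0$ to $\infty$ on $(-1,1)$. Hence there are unique $\sigma\in(-1,1)$ and $A>0$ such that
\begin{equation}\label{defa}
A\varphi(\sigma)=A_+,\qquad A\varphi(-\sigma)=A_- .
\end{equation}
We use this $\sigma$ and take $\ell=A\exp(1/\nu)/\nu$. Lemma \ref{lem6} with $\xi=|t_\pm|$ then has $Y_\pm=y_\pm$, and we obtain
\begin{equation}\label{joi}
\frac{J(\eta t_\pm)}\eta\to i_b(t_\pm),\qquad\max e_b=B_\nu:=\hal A^2\exp(2/\nu).
\end{equation}

\section{Regulation Limits and Control Law for the Overall System}\label{sec5}

We first answer {\bf Q1}. Let $E_0:=L_1P_0^2/(2V^2)$ be the energy of the inductor at full power.

\begin{proposition}\label{pro1}
Consider the ideal storage under Assumption \ref{ass1}, with $\beta$ given by \eqref{beta}.
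\begin{enumerate}[{\bf P1}]
\item Fix $\nu\in(0,1)$, and replace the limits on $u_1$ by $x_2u_1\ge(1-\nu)V/2$. The least swing of $\hal C_1x_2^2$ that suffices for every load in $\mathcal P$ is exactly $E_0\beta(r/r_c,\nu)$. The ramp $P_0\sat(rt/P_0)$ is a worst load.
\item Keep the limits $u_1\in[u_m,u_M]$. Let $0\le m<x_2^\star$ satisfy
$$u_m(x_2^\star+m)<V/2,\qquad u_M(x_2^\star-m)\ge V+L_1r_d/V,$$
and put $\nu_\pm:=1-2u_m(x_2^\star\pm m)/V$. If
$$2C_1x_2^\star m\ge E_0\,\beta(r/r_c,\nu_+),$$
then every load in $\mathcal P$ admits a trajectory with $x_1$ bounded and $|x_2-x_2^\star|\le m$. If $2C_1x_2^\star m<E_0\beta(r/r_c,\nu_-)$, then the ramp admits none.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $r_cT^2B=E_0\beta$, {\bf P1} follows from Lemmas \ref{lem3} and \ref{lem4}.

For {\bf P2}, the tolerance band corresponds to an energy interval of length $2C_1x_2^\star m$. Take the solution of Lemma \ref{lem4} with $\nu=\nu_+$, and add a constant to $e$ to place it in that interval. It satisfies
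$$u_m(x_2^\star+m)\le x_2u_1\le V+L_1r_d/V,$$
so $u_1\in[u_m,u_M]$. Conversely, every trajectory in the band has $w\ge1-\nu_-$, and Lemma \ref{lem3} applies.
\end{proof}

\begin{remark}
The two directions of reversal behave differently. The downward rate $r_d$ enters only through the condition on $u_M$, which is eased by a higher link voltage. The upward rate meets the limit $r_c$, which is not removed by a higher link voltage or by letting $u_m\to0$.
\end{remark}

We now answer {\bf Q2}. Let $(\bar\imath,\bar v)$ be the exactly regulated trajectory of Lemma \ref{lem5} at $\rho=1$. Define $A_\pm$ by \eqref{apm} with $\bar J=\bar\imath$, and $A$ by \eqref{defa}.

\begin{proposition}\label{pro2}
Consider the system \eqref{sys} and the reversal of {\bf Q2}, under Assumptions \ref{ass1} and \ref{ass2}. Put $\nu:=1-2u_mx_2^\star/V$.
\begin{enumerate}[{\bf P1}]
\setcounter{enumi}{2}
\item If $r\le r_c$, exactly one admissible trajectory has $x_2\equiv x_2^\star$.
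\item If $r>r_c$, then $m^\star>0$.
\item As $r\downarrow r_c$,
$$m^\star=(1+o(1))\,\frac{r_cT^2A^2}{4C_1x_2^\star}\,\exp\Big(\frac2\nu-\frac{2\pi}{\sqrt{r/r_c-1}}\Big).$$
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf P3} is contained in Lemma \ref{lem5}.

{\em Step 1: compactness.} Consider admissible trajectories with convergent data and $\|e\|\to0$. Then $w$ is uniformly bounded, and \eqref{nor} gives
$$\|i\|\le|i(-1)|+4\|v\|+2\|w\|.$$
Together with {\bf F1} and $4\eps_2\exp(\eps_3)<1$, this bounds $i$, $v$ and their derivatives. Along a subsequence, $i$ and $v$ converge uniformly and $w$ converges weakly-$*$ in $\mathcal L_\infty$. The limit is an admissible trajectory with $e\equiv0$.

{\em Step 2: proof of} {\bf P4}. If $m^\star=0$, Step 1 gives an admissible trajectory with $e\equiv0$. Its current consists of arcs on which $\lambda=\rho h/w$ is bounded. Hence $\Delta\to0$ as $t\to0$. By \eqref{lam}, $d(\lambda^2)/ds\ge\rho-1>0$ for all large $s$, which contradicts boundedness.

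Since $e=(1+o(1))C_1x_2^\star(x_2-x_2^\star)/(r_cT^2)$ for small errors, {\bf P5} is equivalent to
\begin{equation}\label{goal}
\inf\|e\|=(\hal B_\nu+o(1))\,\eta^2 .
\end{equation}

{\em Step 3: the lower bound in \eqref{goal}.} Take admissible trajectories along a sequence $\rho\downarrow1$, with $\mu:=\|e\|$ and $\mu/\eta^2\to\mu_0<\infty$. By Step 1 and uniqueness, $(i,v)\to(\bar\imath,\bar v)$ uniformly. Thus eventually $\|i\|\le2$ and $v\in\calv$. Apply Lemma \ref{lem1}, whose $g$ is $O(\eta^2)$, and then \eqref{joi}. We get
\begin{equation}\label{ends}
\liminf\eta^{-2}z(\eta t_\pm)\ge\hal i_b^2(t_\pm).
\end{equation}
On $[t_-,t_+]$ define
$$\hat\imath(\xi):=\eta^{-1}i(\eta\xi),\qquad \hat e(\xi):=\eta^{-2}[e(\eta\xi)+\mu],\qquad \hat w(\xi):=w(\eta\xi).$$
Since $i(\eta\xi)\to\bar\imath(0)=0$, we have, uniformly in $\xi$,
$$\hat\imath'=2-\hat w+o(1),\qquad\hat e'=\hat w\hat\imath-\xi+o(1),\qquad\hat w\ge1-\nu-o(1).$$

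The functions $\hat\imath$ are uniformly Lipschitz. They are also uniformly bounded. Otherwise a subsequence would tend uniformly to $+\infty$ or to $-\infty$. Since $\nu<1$, so would $\hat e'$, contradicting $0\le\hat e\le2\mu_0+o(1)$.

A subsequence therefore converges to a solution of \eqref{ide} with $p=\xi$, $\hat w\ge1-\nu$ and $0\le\hat e\le2\mu_0$. By \eqref{ends}, Lemma \ref{lem2} applies to this solution and the bridge \eqref{bri}. Hence $2\mu_0\ge B_\nu$.

{\em Step 4: construction of a nearly optimal current.} Fix $\tilde\nu\in(0,\nu)$ and use the bridge of Subsection \ref{sub43} with $\tilde\nu$ in place of $\nu$. Put $\mu:=\hal B_{\tilde\nu}\eta^2$ and $g:=-\eps_4\mu$. For $v\in\calv$, let $i[v]$ be the continuous function that equals the arcs outside $[\eta t_-,\eta t_+]$ and is affine on that interval.

Every sequence $\rho\downarrow1$, $v\in\calv$ has a subsequence along which $v$ converges uniformly. Along it, Lemma \ref{lem6} shows that $i[v]$ is eventually defined and is $O(|t|+\eta)$. Hence $i[v]$ converges uniformly to the limit arcs, which are bounded by $1$. It follows that, for $\rho$ close to $1$, the function $i[v]$ is defined and $\|i[v]\|\le2$ for every $v\in\calv$.

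On the arcs $p+g$ has the sign of $t$, and affine interpolation does not increase differences. By {\bf F1} and {\bf F2}, the map $v\mapsto Si[v]$ is a contraction of $\calv$. Let $v$ be its fixed point and put $i:=i[v]$. Every limit point of $v$ as $\rho\downarrow1$ is a fixed point of the contraction in Lemma \ref{lem5}. Thus $v\to\bar v$, and \eqref{joi} holds.

{\em Step 5: the upper bound in \eqref{goal}.} Define $w:=2v-\eps_1i-i'$, and let $e$ solve \eqref{nor} with $e(-1)=-\mu$. On the arcs $(e+\mu)'=-\eps_4(e+\mu)$, so $e=-\mu$ up to $\eta t_-$. On the affine part, \eqref{joi} gives, uniformly,
$$w\to1-\tilde\nu,\qquad\eta^{-2}[e(\eta\xi)+\mu]\to e_b(\xi).$$
Since $e_b(t_+)=0$, we have $e+\mu=o(\eta^2)$ afterwards. Therefore $\|e\|=(\hal B_{\tilde\nu}+o(1))\eta^2$.

It remains to check the input limits. Since $x_2\to x_2^\star$, it suffices to show that $1-\tilde\nu-o(1)\le w\le45/16+o(1)$. This is clear on the affine part. On the arcs, the upper bound follows from $\lambda\ge2\rho/5$. For any fixed $t_2>0$, the lower bound on $|t|\ge t_2$ follows from \eqref{bar} and continuous dependence. On the rest of the arcs, Lemma \ref{lem6} gives
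$$w\ge\frac{1-t_2/8}{1+y_\pm}-o(1).$$
From \eqref{bri}, $(1-\tilde\nu)(1+y_\pm)=1-\tilde\nu^2\ell/|t_\pm|<1$, so a small $t_2$ suffices. The trajectory is thus admissible, and letting $\tilde\nu\uparrow\nu$ proves \eqref{goal}.
\end{proof}

\begin{remark}
For the ideal ramp, $\bar\Delta=0$ and $\bar y|_{s=0}=-1/2$. Then $A=\hal\exp(2)$, and {\bf P5} agrees with the expansion of \eqref{beta}. In general, {\bf P5} can be read as
$$r/r_c-1\sim\frac{4\pi^2}{\ln^2(m^\star/x_2^\star)} .$$
The analogy with \cite{BRU,DUM} arises because the ideal arc equation $JJ'=2J-p$ is the phase-plane equation of a travelling front with speed $2$ and reaction term $p$. The voltage tolerance plays the role of the cutoff.
\end{remark}

The trajectories above can be used as references in the incremental energy controller of Sanders and Verghese \cite{SAN}. This controller has no gain that changes sign.

\begin{corollary}\label{cor1}
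Let $(x^{\tt ref},u^{\tt ref})$ be an admissible trajectory and let $\kappa>0$. Let $u_j$ be the projection of $u_j^{\tt ref}-\kappa\zeta_j$ onto $[u_m,u_M]$, where
$$\zeta_1:=x_1^{\tt ref}x_2-x_2^{\tt ref}x_1,\qquad\zeta_2:=x_2^{\tt ref}x_3-x_3^{\tt ref}x_2 .$$
Put $\tilde x:=x-x^{\tt ref}$ and $H:=\hal\tilde x^\top\mathrm{diag}(L_1,C_1,L_2,C_2,C_{sc})\,\tilde x$. Then $H$ is nonincreasing along \eqref{sys}. In particular, on $[-T,T]$,
$$|x_2-x_2^\star|\le\|x_2^{\tt ref}-x_2^\star\|+\sqrt{2H(-T)/C_1},\qquad|x_4-x_4^\star|\le\sqrt{2H(-T)/C_2}.$$
\end{corollary}

\begin{proof}
A direct computation gives
$$\dot H=-R_1\tilde x_1^2-G\tilde x_2^2-R_2\tilde x_3^2-G_{sc}\tilde x_5^2+\sum_{j=1}^2(u_j-u_j^{\tt ref})\zeta_j .$$
Each term of the sum is nonpositive because $u_j^{\tt ref}\in[u_m,u_M]$.
\end{proof}

\section{Numerical Evaluation}\label{sec6}

The numbers in this section are evaluations of the formulas above; no simulation or experiment is reported. We take the simulation parameters of \cite{MOR}: $L_1=10$ mH, $R_1=0.1132$ ohm, $C_{sc}=62.5$ F, $G_{sc}=200\ \mu$S and $x_2^\star=100$ V. We choose $V=50$ V, $u_m=0.05$ and $u_M=0.95$. Then $r_c=62.5$ kW/s and $\nu=0.8$.

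A reversal from $-300$ W to $300$ W at the critical rate lasts $2T=9.6$ ms. For it $\eps_1\approx0.054$, $\eps_2\approx2\cdot10^{-5}$ and $\eps_3\approx2\cdot10^{-8}$, so Assumption \ref{ass2} holds whenever $\eps_0\le0.07$.

Table \ref{tab1} gives the least energy swing of the ideal storage as a fraction of $E_0$, which here is $0.18$ J. Exact regulation is lost at $r_c$, yet a rate $20\%$ higher costs only about $0.03\%$ of the inductor energy.

\begin{table}[h]
\centering
\begin{tabular}{lcccccccc}
\toprule
$r/r_c$&$\le1$&$1.05$&$1.1$&$1.2$&$1.5$&$2$&$3.6$&$\infty$\\
\midrule
$\beta$&$0$&$3.7\cdot10^{-10}$&$1.2\cdot10^{-6}$&$3.3\cdot10^{-4}$&$0.035$&$0.26$&$1$&$2.11$\\
\bottomrule
\end{tabular}
\caption{Values of \eqref{beta} for $\nu=0.8$.}\label{tab1}
\end{table}

\section{Concluding Remarks and Future Research}\label{sec7}

Under the stated assumptions, a reversal of the power flow is compatible with exact regulation of both voltages up to the rate $V^2/(4L_1)$. Above that rate, no controller that holds the port voltage can make the link error arbitrarily small, even with full knowledge of the future load. The least energy swing is given for the ideal storage by \eqref{beta}, and the least voltage error of the full system is given near the threshold by {\bf P5}.

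Three questions are left open. The reference trajectories use preview, so for causal controllers our results are only lower bounds. The extremal property of the ramp is proved only for the ideal storage. Finally, we have not treated reversals outside Assumption \ref{ass2}, such as those whose amplitude approaches the maximum power $V^2/(4R_1)$ of the storage.

\end{document}
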